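\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ol}{\overline}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Vo}{V_{opt}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Seeded Greedy Methods to Solve Unimodular Quadratic Programs With Optimal Performance Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unimodular quadratic program (UQP) asks for the maximum of a Hermitian form over vectors with $N$ entries of unit modulus. Ragi, Chong, and Mittelmann showed that a greedy strategy attains $(1-1/e)$ of the optimum when the matrix has a sufficiently large trace. We improve this guarantee by starting the greedy pass from a fractional \emph{seed}, which we choose by one of two deterministic methods. The first method, \emph{prefix-search seeding}, attains $1-O(1/\log N)$ under the same trace condition and at the same $O(N^2)$ cost. This rate is optimal under the Gap Exponential Time Hypothesis. The second method, \emph{clipped-field seeding}, needs no trace condition. For every positive semidefinite matrix it attains $\alpha(\tau)-\epsilon$ in polynomial time, where $\tau$ is the trace divided by the optimum and $\alpha$ is an explicit function. For every $\tau>0$, $\alpha(\tau)$ exceeds the $\pi/4$ guarantee of semidefinite relaxation. We prove that attaining $\alpha(\tau)+\epsilon$ is NP-hard for every rational $\tau\in(0,1)$. This determines the best polynomial-time guarantee as a function of the trace.
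\end{abstract}

\section{INTRODUCTION}
Radar code design and steering-vector estimation both lead to the maximization of a quadratic form over a sequence of phases \cite{SS}. This problem, the unimodular quadratic program (UQP), is NP-hard \cite{ZH}. In this study, we determine what fraction of its optimal value a polynomial-time method can guarantee, given the size of the trace of the form.

We write matrices and vectors in bold, and their entries as $r_{kl}$ and $s_k$. Let $\Omega$ be the unit circle and $\Delta$ the closed unit disk in $\mathbb{C}$. Given a Hermitian matrix $\bs R$ of size $N\ge2$, the UQP is
\begin{equation}\label{eq:uqp}
\Vo=\max_{\bs s\in\Omega^N}\ \bs s^H\bs R\bs s .
\end{equation}
Throughout, we use the quantities
\[
T=\Tr(\bs R),\qquad \delta_k=\sum_{l<k}|r_{kl}|,\qquad B=\sum_{k=2}^N(4k-2)\delta_k .
\]
The cost of a method is its number of arithmetic operations and evaluations of standard functions. The matrices in our hardness results have rational real and imaginary parts.

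Ragi, Chong, and Mittelmann \cite[Theorem III.3]{RCM} showed that a greedy strategy attains $(1-1/e)\Vo$ if $B\le T$; their notation for $B$ is $\Tr(\ol{\bs R})$. The standard benchmark is semidefinite relaxation (SDR), which attains $(\pi/4)\Vo$ for every positive semidefinite $\bs R$ \cite{BNR,ZH,SZY}. Bri\"et, Regev, and Saket \cite{BRS} proved that any larger constant is NP-hard to attain on that class. Larger constants, still below one, are known for Laplacian and diagonally dominant matrices \cite{ZH,FL}. We go beyond these guarantees in two ways.
\begin{enumerate}
\item If $B\le T$, we attain $1-1/(2\log_3N+2)$ of the optimum in $O(N^2)$ operations (Theorem~\ref{thm:prefix}).
\item For every positive semidefinite $\bs R\neq0$, we attain $\alpha(T/\Vo)-\epsilon$ of the optimum, with $\alpha$ given by (\ref{eq:alpha}) (Theorem~\ref{thm:clip}). The function $\alpha$ increases from $\pi/4$ to $1$, and it cannot be improved unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
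\end{enumerate}

The closest work to the second result concerns real variables. Clipped Gaussian rounding was studied by Feige and Langberg \cite{FeL} and by Charikar and Wirth \cite{CW}. Khot and O'Donnell \cite{KO} analyzed the associated extremal operator, a projection minus a multiple of the identity, which goes back to Davie and Reeds. O'Donnell and Wu \cite{OW} found the approximation curve of Max-Cut. These Max-Cut bounds are expressed in terms of the total edge weight, and the hardness results reduce from Unique Games. Our bound depends on the trace of a positive semidefinite matrix with arbitrary entries. Our reduction extends the one in \cite{BRS,GRSW} by a block construction that sets the trace.

Section~\ref{sec:seed} introduces seeds and finds the exact guarantee of the unseeded strategy. Sections~\ref{sec:prefix} and~\ref{sec:clip} present the two seeding methods with their performance bounds. Section~\ref{sec:hard} proves that the second bound is optimal. Section~\ref{sec:app} gives application examples and a comparison with SDR, and Section~\ref{sec:end} concludes.

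\section{SEEDED GREEDY STRATEGY}\label{sec:seed}
Let $\ph(z)=z/|z|$, with $\ph(0)=1$.

\textit{Definition:} A \emph{seed} is a vector $\bs m\in\Delta^N$. The \emph{seeded greedy strategy} $\mc G(\bs m)$ returns the vector $\bs g\in\Omega^N$ computed by
\begin{equation}\label{eq:greedy}
g_k=\ph\Big(\sum_{l<k}r_{kl}g_l+\sum_{l>k}r_{kl}m_l\Big),\qquad k=1,\ldots,N .
\end{equation}

The seed stands in for the entries that have not yet been chosen. The greedy strategy of \cite{RCM} is $\mc G(\bs0)$. For any seed, the $N$ steps take $O(N^2)$ operations in total. We measure the quality of a seed by
\begin{equation}\label{eq:F}
F(\bs m)=T+\sum_{k\ne l}\ol{m}_kr_{kl}m_l=\bs m^H\bs R\bs m+\sum_kr_{kk}(1-|m_k|^2).
\end{equation}
The next lemma is the usual conditional-expectation argument.

\begin{lemma}\label{lem:seed}
For any Hermitian $\bs R$ and any seed $\bs m$, the output of $\mc G(\bs m)$ satisfies $\bs g^H\bs R\bs g\ge F(\bs m)$. In particular, $\Vo\ge F(\bs 0)=T$.
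\end{lemma}
\begin{IEEEproof}
As a function of $m_k$ alone, $F$ is a constant plus $2\re(\ol m_k\sum_{l\ne k}r_{kl}m_l)$. Step $k$ of (\ref{eq:greedy}) replaces the $k$th entry of the current vector by a maximizer of this function over $\Delta$. Hence $F$ never decreases, and its final value is $F(\bs g)=\bs g^H\bs R\bs g$.
\end{IEEEproof}

We first determine how well one can do without a seed.

\begin{proposition}\label{prop:56}
If $\bs R$ is Hermitian and $B\le T$, then the objective value $V_{\mc G}$ from $\mc G(\bs0)$ satisfies $V_{\mc G}\ge\frac56\Vo$. The constant $5/6$ cannot be increased.
\end{proposition}
\begin{IEEEproof}
We have $V_{\mc G}=T+2\sum_k|\sum_{l<k}r_{kl}g_l|\ge T+2\delta_2$. Since $4k-2\ge10$ for $k\ge3$,
\[
\Vo\le T+2\sum_k\delta_k\le V_{\mc G}+\frac B5\le\frac65V_{\mc G}.
\]
For sharpness, take $N=3$, $r_{12}=\eta>0$, $r_{13}=1$, $r_{23}=-1$, and all diagonal entries equal to $(20+6\eta)/3$. Then $B=T$ and $V_{\mc G}=20+8\eta$, while $(1,-1,1)$ has value $24+4\eta$. Let $\eta\to0$.
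\end{IEEEproof}

\section{PREFIX-SEARCH SEEDING}\label{sec:prefix}
The weights in $B$ grow with $k$, so a bound on $B$ limits the influence of the late entries. We therefore search over the early entries only, on grids that become coarser as $k$ grows. Exhaustive search followed by greedy completion was used for dense Max-Cut in \cite{MS}.

Fix an integer $p\ge1$, and let
\[
q_k=\bigg\lceil\pi\sqrt{\frac{2p+1}{2k-1}}\,\bigg\rceil,\qquad k=1,\ldots,p .
\]
Call a seed a \emph{candidate} if $m_k$ is a $q_k$th root of unity for $k\le p$, and $m_k=0$ for $k>p$. The method $\mc P$ picks a candidate $\bs m$ with the largest $F(\bs m)$ and runs $\mc G(\bs m)$. Let $V_{\mc P}$ be the resulting objective value.

\begin{theorem}\label{thm:prefix}
For any Hermitian $\bs R$, the method $\mc P$ takes $O(p^27^p+N^2)$ operations, and
\begin{equation}\label{eq:prefix}
V_{\mc P}\ge\max\Big\{T,\ \Vo-\frac{B}{2p+1}\Big\}.
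\end{equation}
If $B\le\kappa T$ for some $\kappa>0$, then $V_{\mc P}\ge\frac{2p+1}{2p+1+\kappa}\Vo$. In particular, if $B\le T$ and $p=\lceil\log_3N\rceil$, then $\mc P$ takes $O(N^2)$ operations and
\[
V_{\mc P}\ge\Big(1-\frac1{2\log_3N+2}\Big)\Vo .
\]
\end{theorem}
\begin{IEEEproof}
Put $\rho_k=\cos(\pi/q_k)$ for $k\le p$, and $\rho_k=0$ for $k>p$. This sequence is nonnegative and nonincreasing. Moreover,
\begin{equation}\label{eq:rho}
1-\rho_k^2\le\frac{2k-1}{2p+1}\qquad\text{for all }k .
\end{equation}
For $k\le p$ this follows from $\sin x\le x$, and for $k>p$ the right side is at least one.

The convex hull of the $q_k$th roots of unity contains the disk of radius $\rho_k$ centered at zero. Since $F$ is real-affine in each entry, its maximum over a product of polygons is attained at a tuple of vertices. The best candidate is therefore at least as good as any $\bs m$ with $|m_k|\le\rho_k$ for all $k$. By Lemma~\ref{lem:seed}, $V_{\mc P}\ge F(\bs m)$ for every such $\bs m$.

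Taking $\bs m=\bs0$ gives $V_{\mc P}\ge T$. Next, let $\bs o$ be optimal for (\ref{eq:uqp}), and take $m_k=\rho_ko_k$. By (\ref{eq:rho}),
\[
\Vo-F(\bs m)\le2\sum_k\sum_{l<k}|r_{kl}|(1-\rho_k\rho_l)\le2\sum_k\delta_k(1-\rho_k^2)\le\frac B{2p+1}.
\]
This proves (\ref{eq:prefix}). If $B\le\kappa T$, then $B\le\kappa V_{\mc P}$, and the ratio bounds follow.

It remains to count the candidates. Concavity gives $\ln(2k-1)\ge\frac12\int_{2k-2}^{2k}\ln x\,dx$, so $\prod_{k\le p}(2k-1)\ge(2p/e)^p$. Also, $q_k\le(\pi+1)\sqrt{(2p+1)/(2k-1)}$. Thus,
\[
\prod_{k\le p}q_k\le(\pi+1)^pe^{p/2}\Big(1+\frac1{2p}\Big)^{p/2}\le e^{1/4}\,7^p .
\]
Each candidate is evaluated in $O(p^2)$ operations. For $p=\lceil\log_3N\rceil$, we have $p^27^p=O(9^p)=O(N^2)$.
\end{IEEEproof}

\textit{Remark:} With $p=\lceil\log_3N\rceil$, the guarantee tends to one whenever $B/T=o(\log N)$. Under the condition $B\le(\ln N)T$, it is still at least $2/(2+\ln3)>1-1/e$.

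The error $1/\log N$ has the right order under a standard complexity assumption. The \emph{Gap Exponential Time Hypothesis} (Gap-ETH) \cite{Dinur,MR} asserts that there are constants $\beta,\theta,D>0$ with the following property. Given a 3-CNF formula with $n$ variables and at most $Dn$ clauses, no algorithm running in time $O(2^{\beta n})$ can tell whether the formula is satisfiable or every assignment violates at least a fraction $\theta$ of its clauses.

\begin{proposition}\label{prop:eth}
Under Gap-ETH, no polynomial-time method guarantees $(1-o(1/\log N))\Vo$ for all positive semidefinite matrices with $B\le T$.
\end{proposition}
\begin{IEEEproof}
The reduction is given in the Appendix.
\end{IEEEproof}

\section{CLIPPED-FIELD SEEDING}\label{sec:clip}
We now drop the trace condition. Let $\bs R\ne0$ be positive semidefinite, and put $\tau=T/\Vo$. By Lemma~\ref{lem:seed}, $0<\tau\le1$. Indefinite matrices are treated at the end of the section.

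For $t\ge0$, define the clipping map $\phi_t(z)=z/\max\{|z|,t\}$, with $\phi_0(0)=0$. Let $\zeta$ be a circular complex Gaussian variable with $\E|\zeta|^2=1$. Its modulus has density $2ue^{-u^2}$, so for $t>0$,
\[
a(t):=\E\,\ol\zeta\phi_t(\zeta)=\frac{1-e^{-t^2}}t+\int_t^\infty e^{-u^2}du,\qquad
b(t):=\E|\phi_t(\zeta)|^2=\frac{1-e^{-t^2}}{t^2}.
\]
By the Cauchy--Schwarz inequality, $a(t)^2\le b(t)\le1$. Our guarantee is
\begin{equation}\label{eq:alpha}
\alpha(\tau)=\sup_{t>0}\big\{a(t)^2+\tau\,(1-b(t))\big\},\qquad0\le\tau\le1 .
\end{equation}
This function is convex and nondecreasing. The expression in braces equals $\pi/4+\tau t^2/2+O(t^3)$ as $t\to0$, and $\tau+(1-\tau)t^{-2}+o(t^{-2})$ as $t\to\infty$. Also, $a(t)\le\E|\zeta|=\sqrt\pi/2$. Therefore $\alpha(0)=\pi/4$, $\alpha(1)=1$, and
\[
\alpha(\tau)>\max\{\pi/4,\ \tau\}\qquad\text{for }0<\tau<1 .
\]
Some values, rounded down, are
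\[
\begin{array}{c|ccccccc}
\tau&0&0.25&0.5&0.75&\pi/4&0.9&1\\\hline
\alpha(\tau)&0.785&0.788&0.811&0.871&0.884&0.936&1
\end{array}
\]

The guarantee and the hardness result both rest on the function
\begin{equation}\label{eq:psi}
\psi_r(y)=\max_{m\in\Delta}\big\{2\re(\ol my)+r(1-|m|^2)\big\},\qquad r\ge0,\ y\in\mathbb C .
\end{equation}
The maximum is attained at $m=\phi_r(y)$. The function $\psi_r$ is $2$-Lipschitz, and $0\le\psi_r(y)\le r+2|y|$.

\begin{lemma}\label{lem:scalar}
For $r,\sigma\ge0$, $t>0$, and $0<\tau\le1$,
\begin{align}
\E\,\psi_r(\sigma\zeta)&\ge2\sigma a(t)+r(1-b(t)),\label{eq:lower}\\
\E\,\psi_\tau(\sigma\zeta)-\sigma^2&\le\alpha(\tau).\label{eq:upper}
\end{align}
\end{lemma}
\begin{IEEEproof}
Substituting $m=\phi_t(\zeta)$ in (\ref{eq:psi}) gives (\ref{eq:lower}). If $\sigma>0$, $r=\tau$, and $t=\tau/\sigma$, then this $m$ is the maximizer $\phi_\tau(\sigma\zeta)$, so (\ref{eq:lower}) is an equality. Now (\ref{eq:upper}) follows from $2\sigma a(t)-\sigma^2\le a(t)^2$. If $\sigma=0$, the left side of (\ref{eq:upper}) is $\tau\le\alpha(\tau)$.
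\end{IEEEproof}

Any vector $\bs x\in\mathbb C^N$ gives a seed: we clip each entry of the field $\bs{Rx}$ at the corresponding diagonal entry of $\bs R$. Define
\[
\Psi(\bs x)=\sum_k\psi_{r_{kk}}\big((\bs{Rx})_k\big)-\bs x^H\bs R\bs x .
\]
The next proof completes a square, as in the method of Rietz described in \cite{AN}.

\begin{lemma}\label{lem:field}
If $m_k=\phi_{r_{kk}}((\bs{Rx})_k)$ for all $k$, then $F(\bs m)\ge\Psi(\bs x)$.
\end{lemma}
\begin{IEEEproof}
Since $(\bs m-\bs x)^H\bs R(\bs m-\bs x)\ge0$, we have $\bs m^H\bs{Rm}\ge2\re(\bs m^H\bs{Rx})-\bs x^H\bs{Rx}$. Insert this in (\ref{eq:F}), and use the fact that each $m_k$ attains the maximum in (\ref{eq:psi}).
\end{IEEEproof}

We obtain $\bs x$ from the semidefinite relaxation
\begin{equation}\label{eq:sdr}
\text{maximize }\Tr(\bs{RS})\quad\text{subject to }\bs S\succeq0,\quad s_{kk}=1\text{ for all }k,
\end{equation}
whose optimal value is at least $\Vo$. In the next two lemmas, $\bs S=\bs Y\bs Y^H$ is feasible, $\bs Y$ is square, and $U=\Tr(\bs{RS})$. We fix $t>0$ and put $c=a(t)$. The vector $\bs\zeta$ consists of $N$ independent copies of $\zeta$.

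\begin{lemma}\label{lem:mean}
$\E\,\Psi(c\bs{Y\zeta})\ge a(t)^2U+(1-b(t))T$.
\end{lemma}
\begin{IEEEproof}
Let $\bs z=\bs{Y\zeta}$. Each $(\bs{Rz})_k$ is distributed as $\sigma_k\zeta$ for some $\sigma_k\ge0$. Since $\E|z_k|^2=1$, the Cauchy--Schwarz inequality gives
\[
U=\E\,\bs z^H\bs{Rz}=\sum_k\E\,\ol z_k(\bs{Rz})_k\le\sum_k\sigma_k .
\]
Applying (\ref{eq:lower}) to each term of $\Psi$, we get
\[
\E\,\Psi(c\bs z)\ge2c\,a(t)\sum_k\sigma_k+(1-b(t))T-c^2U\ge a(t)^2U+(1-b(t))T .
\]
\end{IEEEproof}

The randomness can be removed by fixing one coordinate at a time, in the spirit of \cite{MaR}.

\begin{lemma}\label{lem:derand}
For $0<\epsilon<1$, a vector $\bs w$ with $\Psi(c\bs{Yw})\ge\E\,\Psi(c\bs{Y\zeta})-\epsilon T/3$ can be found deterministically in time polynomial in $N$ and $1/\epsilon$.
\end{lemma}
\begin{IEEEproof}
Scale $\bs R$ so that $T=1$. The entries of $c\bs Y$ have modulus at most one. Each column of $c\bs{RY}$ therefore has $\ell_1$ norm at most $\sum_{k,l}|r_{kl}|\le(\sum_k\sqrt{r_{kk}})^2\le N$.

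Let $h=1/\lceil24N^2/\epsilon\rceil$. Obtain $\tilde\zeta$ from $\zeta$ by rounding its real and imaginary parts toward zero, into the set $h\mathbb Z\cap[-1/h,1/h]$. A real number $u$ moves by at most $h+hu^2$. Hence $\tilde\zeta$ takes $O(h^{-4})$ values, and
\[
\E\tilde\zeta=0,\qquad\E|\tilde\zeta|^2\le1,\qquad\E|\zeta-\tilde\zeta|\le3h .
\]

Let $G_l$ be the mean of $\Psi(c\bs{Yw})$ when $w_1,\ldots,w_l$ are fixed and the other entries are independent copies of $\zeta$. In $G_{l-1}$, replace the $l$th entry by its rounded version. The mean of $c^2\bs w^H\bs Y^H\bs{RYw}$ does not increase, because $\bs Y^H\bs{RY}$ has a nonnegative diagonal. The mean of the sum of the $\psi$ terms changes by at most $6Nh$, by the Lipschitz bound. So some value $w_l$ of $\tilde\zeta$ gives $G_l\ge G_{l-1}-6Nh$.

For each possible $w_l$, the number $G_l$ is an explicit quadratic expression plus $N$ terms $\E\psi_r(\mu+\sigma\zeta)$, where $r\le1$, $\sigma\le N^2$, and $|\mu|\le2N^2/h$. Each such term can be evaluated to within $h$ by the same discretization with a polynomially smaller step. Choosing the $w_l$ with the largest estimate gives $G_l\ge G_{l-1}-8Nh$. After $N$ steps, the total loss is at most $8N^2h\le\epsilon/3$.
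\end{IEEEproof}

Given $0<\epsilon<1$, the method $\mc C$ proceeds as follows. It does not need to know $\tau$.
\begin{enumerate}
\item Solve (\ref{eq:sdr}) to within $\epsilon T/3$, obtaining a feasible $\bs S=\bs{YY}^H$ of value $U$.
\item Choose $t>0$ so that $a(t)^2U+(1-b(t))T$ is within $\epsilon T/3$ of its supremum over $t$.
\item Find $\bs w$ as in Lemma~\ref{lem:derand}, and put $\bs x=a(t)\bs{Yw}$.
\item Run $\mc G(\bs m)$ with $m_k=\phi_{r_{kk}}((\bs{Rx})_k)$.
\end{enumerate}

\begin{theorem}\label{thm:clip}
For every nonzero positive semidefinite $\bs R$, the deterministic method $\mc C$ runs in time polynomial in $N$ and $1/\epsilon$, and its output satisfies
\[
\bs g^H\bs R\bs g\ge\Big(\alpha\Big(\frac{\Tr(\bs R)}{\Vo}\Big)-\epsilon\Big)\Vo .
\]
\end{theorem}
\begin{IEEEproof}
We have $U\ge\Vo-\epsilon T/3$ and $a(t)^2\le1$. By Lemmas~\ref{lem:seed} and~\ref{lem:field}--\ref{lem:derand},
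\begin{align*}
\bs g^H\bs R\bs g\ge F(\bs m)\ge\Psi(\bs x)
&\ge\sup_{t>0}\big\{a(t)^2U+(1-b(t))T\big\}-\tfrac23\epsilon T\\
&\ge\sup_{t>0}\big\{a(t)^2\Vo+(1-b(t))T\big\}-\epsilon T .
\end{align*}
The last supremum is $\alpha(T/\Vo)\Vo$, and $T\le\Vo$. This proves the bound.

Step 1 takes polynomial time by an interior-point method. A grid of polynomial size suffices in Step 2, because $U\le NT$ and the functions $a$ and $b$ are Lipschitz and $O(1/t)$. Step 3 is covered by Lemma~\ref{lem:derand}, and Step 4 takes $O(N^2)$ operations.
\end{IEEEproof}

\textit{Remark:} Let $\bs R$ be any non-diagonal Hermitian matrix. Choose a real diagonal $\bs D$ with $\bs R-\bs D\succeq0$, and put $L=\Tr(\bs D)$. Subtracting $\bs D$ lowers every objective value by $L$, so running $\mc C$ on $\bs R-\bs D$ gives
\[
\bs g^H\bs R\bs g\ge L+\Big(\alpha\Big(\frac{T-L}{\Vo-L}\Big)-\epsilon\Big)(\Vo-L).
\]
If $2\sum_k\delta_k\le T$, we can make $\bs R-\bs D$ diagonally dominant with $L=0$. The bound of Theorem~\ref{thm:clip} then holds unchanged. Since $B\ge6\sum_k\delta_k$, this includes every matrix with $B\le T$.

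\section{OPTIMALITY OF THE GUARANTEE}\label{sec:hard}
In this section, we show that $\alpha$ cannot be replaced by a larger function. We need the following problem.

A \emph{Label Cover} instance consists of a regular graph $(\mc V,\mc E)$ and, for each edge $e=(u,v)$, two maps $\pi_{eu},\pi_{ev}:[n]\to[n']$. Here $[n]=\{1,\ldots,n\}$. A labeling $A:\mc V\to[n]$ \emph{satisfies} $e$ if $\pi_{eu}(A(u))=\pi_{ev}(A(v))$.

\begin{theorem}[\cite{GRSW}, as stated in Theorem 2.1 of \cite{BRS}]\label{thm:lc}
For all $\xi,\gamma>0$, there are integers $n,n'$ depending on $(\xi,\gamma)$, and an integer $\nu$ depending only on $\xi$, for which it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item YES: some labeling satisfies every edge.
\item NO: every labeling satisfies less than a fraction $\xi$ of the edges.
\end{itemize}
This holds for instances with the following properties.
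\begin{enumerate}
\item For each vertex $v$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
\item Every preimage $\pi_{ev}^{-1}(j)$ has at most $\nu$ elements.
\item Every set of $\eta|\mc V|$ vertices contains at least $(\eta^2/2)|\mc E|$ edges.
\end{enumerate}
\end{theorem}

Call a family of vectors $\bs c_v\in\mathbb C^n$, $v\in\mc V$, \emph{consistent} if
\begin{equation}\label{eq:cons}
\sum_{i\in\pi_{eu}^{-1}(j)}c_v'(i)=\sum_{i\in\pi_{ev}^{-1}(j)}c_v(i),\quad\text{with }\bs c_v'=\bs c_u,\quad\text{for all }e=(u,v)\in\mc E,\ j\in[n'].
\end{equation}
The next lemma is the decoding argument of \cite[Section 3.3]{BRS}, in the form that we need.

\begin{lemma}\label{lem:decode}
For each $0<\eta<1$, there are $\xi,\gamma>0$ with the following property. For every NO instance and every consistent family, the set
\[
\mc W=\{v:\ \|\bs c_v\|_2\le2,\ \|\bs c_v\|_\infty\ge\eta\}
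\]
has fewer than $\eta|\mc V|$ elements.
\end{lemma}
\begin{IEEEproof}
Take $\xi=\eta^6/1024$, which fixes $\nu$. Put $M=64\nu^2/\eta^2$ and $\gamma=\eta^2/(4M^2)$. Suppose that $|\mc W|\ge\eta|\mc V|$. For $v\in\mc W$, let
\[
A_v=\{i:|c_v(i)|\ge\eta/2\},\qquad C_v=\{i:|c_v(i)|\ge\eta/(4\nu)\}.
\]
Then $1\le|A_v|\le16/\eta^2$ and $|C_v|\le M$.

Call an edge $e=(u,v)$ inside $\mc W$ \emph{good} if $\pi_{eu}$ is injective on $C_u$ and $\pi_{ev}$ is injective on $C_v$. By Property 1, injectivity at $v$ fails for at most a fraction $\gamma M^2/2=\eta^2/8$ of the edges at $v$. This excludes at most $\eta^2|\mc E|/4$ edges in total. By Property 3, at least $\eta^2|\mc E|/4$ edges are good.

For a good edge, choose $i$ with $|c_u(i)|\ge\eta$, and let $j=\pi_{eu}(i)$. The other elements of $\pi_{eu}^{-1}(j)$ lie outside $C_u$, so the left sum in (\ref{eq:cons}) has modulus at least $3\eta/4$. In the right sum, the indices outside $C_v$ contribute at most $\eta/4$, and at most one index lies in $C_v$. Hence $\pi_{ev}^{-1}(j)$ contains an element of $A_v$.

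Give each $v\in\mc W$ an independent uniform label from $A_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\eta^2/4)(\eta^2/16)^2=\xi$. This is impossible for a NO instance.
\end{IEEEproof}

Let $\Omega_4=\{\pm1,\pm\ii\}$.

\begin{lemma}\label{lem:clt}
For $0<\tau\le1$ and $\epsilon>0$, there is an $\eta>0$, independent of $n$, with the following property. If $\bs c\in\mathbb C^n$ satisfies $\|\bs c\|_2\le2$ and $\|\bs c\|_\infty<\eta$, and $\bs w$ is uniform on $\Omega_4^n$, then
\[
\E\,\psi_\tau\Big(\sum_ic(i)w_i\Big)-\|\bs c\|_2^2\le\alpha(\tau)+\epsilon/3 .
\]
\end{lemma}
\begin{IEEEproof}
Otherwise there is a sequence of counterexamples with $\|\bs c\|_\infty\to0$ and $\|\bs c\|_2\to\sigma\in[0,2]$. Viewed in $\mathbb R^2$, the terms $c(i)w_i$ are independent, centered, and uniformly small, with covariance $\frac12|c(i)|^2\bs I$. By Lindeberg's central limit theorem, their sum converges in distribution to $\sigma\zeta$. The second moments are bounded, and $\psi_\tau$ is continuous with linear growth. So the left side converges to $\E\psi_\tau(\sigma\zeta)-\sigma^2$, which contradicts (\ref{eq:upper}).
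\end{IEEEproof}

\begin{theorem}\label{thm:hard}
Fix a rational $\tau\in(0,1)$ and $0<\epsilon<1-\alpha(\tau)$. Given a positive semidefinite $\bs R$ of size $N$ with $\Tr(\bs R)=\tau N$, it is NP-hard to distinguish between
\[
\Vo=N\qquad\text{and}\qquad\Vo\le(\alpha(\tau)+\epsilon)N .
\]
Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees a constant ratio larger than $\alpha(\tau)$ on the positive semidefinite matrices with $T/\Vo=\tau$.
\end{theorem}
\begin{IEEEproof}
\underline{Construction.} Choose $\eta\le\epsilon/3$ as in Lemma~\ref{lem:clt}, and then $\xi,\gamma$ as in Lemma~\ref{lem:decode}. Take an instance from Theorem~\ref{thm:lc}. Let $\mc X=\mc V\times\Omega_4^n$. Inner products and norms of functions on $\mc X$ refer to the uniform probability measure. Let $\mc L$ be the space of functions
\[
y(v,\bs w)=\sum_ic_v(i)w_i,\qquad(\bs c_v)\text{ consistent},
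\]
and let $\bs\Pi$ be the matrix of the orthogonal projection onto $\mc L$. Since $n$ is a constant and (\ref{eq:cons}) has integer coefficients, $\bs\Pi$ can be computed exactly in polynomial time.

To set the trace, we replace each point of $\mc X$ by a block of $K$ variables. Let $N=K|\mc X|$ and $d=\dim\mc L/|\mc X|\in[0,1]$, and let $\bs J$ be the $K\times K$ all-ones matrix. Define
\begin{equation}\label{eq:R}
\bs R=\bs\Pi\otimes\frac{\bs J}K+\tau'\,\bs I\otimes\Big(\bs I-\frac{\bs J}K\Big),\qquad\tau'=\frac{K\tau-d}{K-1}.
\end{equation}
Then $\Tr(\bs R)=\tau N$ and $|\tau'-\tau|\le1/(K-1)$. Take $K$ to be a constant so large that $\tau'\in[0,1]$ and $|\tau'-\tau|\le\epsilon/3$. The eigenvalues of $\bs R$ lie in $\{0,\tau',1\}$, so $\bs R\succeq0$ and $\Vo\le N$.

For $\bs s\in\Omega^N$, let $m:\mc X\to\Delta$ give the average of $\bs s$ over each block. Then
\begin{equation}\label{eq:value}
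\frac1N\bs s^H\bs R\bs s=\|\bs\Pi m\|^2+\tau'(1-\|m\|^2).
\end{equation}

\underline{YES case.} Let $A$ satisfy every edge, and let $\bs c_v$ be the standard basis vector with index $A(v)$. This family is consistent, so $m(v,\bs w)=w_{A(v)}$ is a unimodular function in $\mc L$. Repeating its values on the blocks gives $\Vo=N$ by (\ref{eq:value}).

\underline{NO case.} Take any $\bs s\in\Omega^N$, and let $y=\bs\Pi m$ have coefficients $(\bs c_v)$. We have $\|y\|^2=2\re\langle m,y\rangle-\|y\|^2$ and $\E_{\bs w}|y(v,\bs w)|^2=\|\bs c_v\|_2^2$. Applying (\ref{eq:psi}) at each point of $\mc X$ gives
\[
\|y\|^2+\tau(1-\|m\|^2)\le\frac1{|\mc V|}\sum_v\Gamma_v,\qquad
\Gamma_v=\E_{\bs w}\psi_\tau(y(v,\bs w))-\|\bs c_v\|_2^2 .
\]
Since $\psi_\tau(y)\le\tau+2|y|$, we always have $\Gamma_v\le\tau+2\|\bs c_v\|_2-\|\bs c_v\|_2^2$. There are three kinds of vertices.
\begin{itemize}
\item If $\|\bs c_v\|_2>2$, then $\Gamma_v\le\tau\le\alpha(\tau)$.
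\item If $v\in\mc W$, then $\Gamma_v\le\tau+1\le\alpha(\tau)+1$. By Lemma~\ref{lem:decode}, these vertices make up a fraction less than $\epsilon/3$.
\item Otherwise, $\Gamma_v\le\alpha(\tau)+\epsilon/3$ by Lemma~\ref{lem:clt}.
\end{itemize}
The average of $\Gamma_v$ is thus at most $\alpha(\tau)+2\epsilon/3$. Since $|\tau'-\tau|\le\epsilon/3$, (\ref{eq:value}) gives $\Vo\le(\alpha(\tau)+\epsilon)N$.

Finally, the YES instances have $T/\Vo=\tau$. A method with ratio larger than $\alpha(\tau)+\epsilon$ on such matrices would separate the two cases by the value of its output.
\end{IEEEproof}

\section{APPLICATION EXAMPLES AND COMPARISON WITH SDR}\label{sec:app}
Consider the two applications in \cite{RCM}, with a positive definite covariance matrix $\bs M$. Steering-vector estimation has $\bs R=\bs M^{-1}$. Radar code design has $\bs R=\bs M^{-1}\odot(\bs{pp}^H)^*$, where $\odot$ is the entrywise product and $\bs p\in\Omega^N$ is the temporal steering vector. In both cases $\bs R$ is unitarily similar to $\bs M^{-1}$, so Theorem~\ref{thm:clip} applies with no further condition.

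For example, let $\bs M=\sigma^2\bs I+\bs C$, where the interference covariance $\bs C\succeq0$ has rank at most $d$. Then $T\ge(N-d)/\sigma^2$ and $\Vo\le N/\sigma^2$. The method $\mc C$ therefore guarantees $\alpha(1-d/N)-\epsilon$, whatever the interference power. For $d\le N/4$ and small $\epsilon$, this exceeds $0.871$.

The usual SDR method returns the entrywise phases of a circular Gaussian vector with covariance $\bs S$. We now show that a sharper analysis of this rounding could not give Theorem~\ref{thm:clip}.

\begin{proposition}\label{prop:sdr}
For $0<\tau<1$ and $\epsilon>0$, there are a positive semidefinite $\bs R$ with $T/\Vo=\tau$ and an optimal solution of (\ref{eq:sdr}) whose phase rounding has expected value at most $(\pi/4+\epsilon)\Vo$.
\end{proposition}
\begin{IEEEproof}
Use (\ref{eq:R}) with one vertex, no edges, and $n\ge2/\epsilon$. Then $\Vo=N$ and $T=\tau N$. The entries of $\bs\Pi$ are $n\rho/|\mc X|$, where $\rho(\bs w,\bs w')=\frac1n\sum_iw_i\ol{w'_i}$. The matrix $\bs S=[\rho(\bs w,\bs w')]\otimes\bs J$ is feasible with value $N$, and it is optimal because $\bs R\preceq\bs I$.

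The phases of two standard, jointly circular Gaussian variables with correlation $\rho$ have correlation $\sum_{j\ge0}\lambda_j\rho|\rho|^{2j}$, where $\lambda_j\ge0$, $\lambda_0=\pi/4$, and $\sum_j\lambda_j=1$ \cite{Haa,ZH}. The rounded vector is constant on blocks. By (\ref{eq:value}), its expected value divided by $N$ is
\[
n\,\E_{\bs w,\bs w'}\sum_{j\ge0}\lambda_j|\rho|^{2j+2}\le\frac\pi4\,n\E|\rho|^2+n\E|\rho|^4\le\frac\pi4+\frac2n,
\]
since $\E|\rho|^2=1/n$ and $\E|\rho|^4=(2n-1)/n^3$.
\end{IEEEproof}

\section{CONCLUDING REMARKS}\label{sec:end}
We gave two ways to seed the greedy strategy for UQP, each with a matching hardness result. Under the trace condition of \cite{RCM}, the unseeded strategy has worst-case ratio exactly $5/6$. Prefix-search seeding raises this to $1-O(1/\log N)$ at the same order of cost, and the rate is optimal under Gap-ETH. Clipped-field seeding costs more, since it solves a semidefinite program, but it needs no trace condition. It approaches the ratio $\alpha(T/\Vo)>\pi/4$ on every nonzero positive semidefinite matrix, which is the best dependence on the trace unless $\mathrm P=\mathrm{NP}$. These are worst-case results; we have not compared the methods numerically.

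\appendix[Proof for Proposition~\ref{prop:eth}]
\begin{IEEEproof}
Take a 3-CNF formula with $n$ variables and $M\le Dn$ clauses. By repeating literals, we may assume that each clause $C$ has exactly three literals $\ell_1,\ell_2,\ell_3$. Give each clause two new Boolean variables $\ell_4,\ell_5$. Introduce a unimodular variable $s_0$, and two unimodular variables $s_x,s_{\neg x}$ for each Boolean variable $x$ that occurs, including the new ones. This gives $N_0\le11M$ variables. Define
\[
Q_C(\bs s)=\sum_{j=1}^5\big|s_{\ell_j}+s_{\neg\ell_j}-(1+\ii)s_0\big|^2+\Big|\sum_{j=1}^5s_{\ell_j}-(3+2\ii)s_0\Big|^2 ,
\]
and write $\sum_CQ_C(\bs s)=\bs s^H\bs A\bs s$ with $\bs A$ Hermitian. A common rotation does not change $Q_C$, so we may assume that $s_0=1$. Then $Q_C=0$ if and only if $\{s_{\ell_j},s_{\neg\ell_j}\}=\{1,\ii\}$ for each $j$ and exactly three of the five $s_{\ell_j}$ equal $1$.

Suppose that the formula is satisfiable. Extend a satisfying assignment so that exactly three of the five literals of each clause are true. Encoding true by $1$ and false by $\ii$ gives $\bs s^H\bs{As}=0$.

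Conversely, given $\bs s$, declare $x$ true when $\re s_x\ge\re s_{\neg x}$. If this assignment violates $C$, then $\re s_{\ell_j}\le\re s_{\neg\ell_j}$ for $j=1,2,3$. These inequalities define a compact set on which $Q_C$ has no zero. Up to renaming variables, there are finitely many types of clauses, so $Q_C\ge c_0$ on this set for an absolute constant $c_0>0$. Hence, if every assignment violates at least $\theta M$ clauses, then $\bs s^H\bs{As}\ge c_0\theta M$ for all $\bs s$.

Expanding the squares gives
\[
\sum_{k,l}|a_{kl}|\le\big(5(2+\sqrt2)^2+(5+\sqrt{13})^2\big)M\le140M .
\]
Fix $\beta'>0$, and let $N=\lceil2^{\beta'n}\rceil$, which exceeds $N_0$ for large $n$. Let $\bs R$ have $500M\bs I-\bs A$ as its leading $N_0\times N_0$ block and zeros elsewhere. Then $\bs R\succeq0$, and
\[
B\le4N_0\cdot70M\le500MN_0-140M\le T .
\]
In the satisfiable case, $\Vo=500MN_0$. In the other case, $\Vo\le500MN_0-c_0\theta M$. The relative gap is at least $c_0\theta/(5500Dn)$.

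A method with guarantee $1-o(1/\log N)=1-o(1/n)$ separates the two cases for large $n$. If it runs in polynomial time, the whole procedure takes time $2^{O(\beta'n)}n^{O(1)}$. For small enough $\beta'$, this is $O(2^{\beta n})$, contrary to Gap-ETH.
\end{IEEEproof}

\end{document}
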